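\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\SSS}{\mathrm{SS}}

\title{On the Number of Channels for Verifiable Decoding\\ in Levenshtein's Sequence Reconstruction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

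\begin{document}
\maketitle

\begin{abstract}
A $q$-ary word of length $n$ is sent through independent channels, each of which applies a uniformly random pattern of at most $t_s$ substitutions, $t_d$ deletions and $t_i$ insertions. A decoder is verifiable if it may ask for more channels but never returns a wrong word. Junnila, Laihonen and Lehtil\"a gave such a decoder for $q\ge4$, with a bound on the number of channels that is exponential in $t=t_s+t_d+t_i$.

We study the optimal number of channels for every fixed $q\ge2$ and almost all words. If $t=o(\sqrt n)$, then three channels suffice with high probability, and decoding takes time $O(nt^2)$. If $\sqrt n\ll t\ll n$, then with high probability the number of channels needed is $\exp(\Lambda+o(t^2/n))$, where
\[
\Lambda=\frac{2(t_st_d+t_st_i+t_dt_i)+\min\{2qt_dt_i,\ (2-1/q)t_s^2\}}{(q-1)n}.
\]
If, in the latter range, at least two of $t_s,t_d,t_i$ are of order $t$, then $\Lambda$ also gives a sharp threshold for codes. The optimal redundancy is $\Theta((t^2/n)\log(n/t))$ for every number of channels from $3$ to $e^{(1-\eps)\Lambda}$, and it is $o(1)$ from $e^{(1+\eps)\Lambda}$ channels on.
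\end{abstract}

\noindent\textbf{Keywords:} Levenshtein's Sequence Reconstruction, Error Patterns, Verifiable Decoding, DNA-memory, Substitution Errors, Deletion Errors, Insertion Errors.

\section{Introduction}

This paper concerns \emph{Levenshtein's sequence reconstruction problem} \cite{Lev1,Lev2}, in which a word is recovered from several erroneous copies of it. The problem models the reading of DNA-memories, where substitutions, deletions and insertions occur together. Against an adversary, the number of distinct copies needed usually grows polynomially with the length, and combinations of error types are difficult to analyse; see, for example, \cite{AY,SCQ}. Junnila, Laihonen and Lehtil\"a \cite{JLL} proposed counting \emph{error patterns} instead of output words (see also \cite{JLLP}). They showed that if the patterns are random, then the transmitted word can be identified \emph{with certainty} from a number of channels that does not grow with the length. We ask how many channels such certainty requires.

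We write $[a,b]=\{a,\dots,b\}$ and denote by $\Z_q^n$ the set of words $\bx=x_1\cdots x_n$ over $[0,q-1]$. The alphabet size $q\ge2$ is fixed, and all constants may depend on it. A \emph{factor} of a word consists of consecutive symbols. The \emph{edit distance} $d(\bu,\bv)$ is the least number of substitutions, deletions and insertions turning $\bu$ into $\bv$. The \emph{redundancy} of a code $\mathcal C\subseteq\Z_q^n$ is $n-\log_q|\mathcal C|$. A property holds for \emph{almost all words} if the proportion of words of $\Z_q^n$ having it tends to $1$ as $n\to\infty$.

We use the channel model of \cite[Section 3]{JLL}. For $p\in[0,n]$, \emph{gap} $p$ of $\bx$ is the place following its first $p$ symbols. An \emph{error pattern} keeps, deletes or substitutes each symbol of $\bx$ and inserts a possibly empty word into each gap. Every inserted symbol counts as one insertion. A pattern is \emph{admissible} if it has at most $t_s$ substitutions, $t_d$ deletions and $t_i$ insertions. Each channel independently applies a uniformly random admissible pattern. Throughout,
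\[
t=t_s+t_d+t_i\ge1,\qquad \delta=t/n,\qquad \lambda=t^2/n .
\]

For a collection $Y$ of output words, let $T(Y)$ be the set of words of $\Z_q^n$ from which every member of $Y$ can be obtained by an admissible pattern. A decoder for a code $\mathcal C$ is \emph{verifiable} if, for all codewords and all admissible patterns, it either returns the transmitted word or declines to answer. This is erasure decoding without undetected errors in the sense of Forney \cite{Forney}. Such a decoder can answer only when $|T(Y)\cap\mathcal C|=1$. We denote by $N(\bx)$ the least $N$ such that the first $N$ outputs satisfy $T(Y)=\{\bx\}$ when $\bx$ is transmitted. Thus the random variable $N(\bx)$ is the number of channels used by an optimal verifiable decoder for $\Z_q^n$.

The following result is our starting point.

\begin{theorem}[\cite{JLL}]\label{thm:JLL}
Let $q\ge4$, let $t_s,t_d,t_i$ be fixed and let $n$ be large. Let $\mathcal C$ consist of the words in which the two most frequent symbols occupy at most $(1-e/16)n$ positions. Then $\mathcal C$ has a verifiable decoder which handles $N$ outputs in time $O(Nn)$, and whose probability of answering tends to $1$ as $N\to\infty$, uniformly in $n$.
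\end{theorem}

That decoder waits for six outputs with extremal symbol counts. The resulting bound on the number of channels is exponential in $t$, and the method does not apply to $q<4$.

For substitutions alone, the expected number of channels was studied in \cite{PRW}. Wang, Yaakobi and Zhang \cite{WYZ} showed that, for a fixed number of substitutions, three random outputs determine a binary word with high probability. When a small probability of a wrong answer is allowed and the errors are independent, the problem is called \emph{trace reconstruction}. There, at constant error rates, $\exp(O(\log^{1/3}n))$ outputs suffice for a random word under insertions and deletions \cite{HPPZ}, and quasipolynomially many suffice for every word under deletions \cite{BVW}. The work closest to our algorithm is that of Chakraborty, Das and Krauthgamer \cite{CDK}. For a random binary word and a small insertion and deletion rate $p$, they proved that a median of three outputs is likely to be within distance $O(p^2n\log(1/p))$ of the transmitted word. These trace reconstruction results do not provide verifiability.

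Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2(t_st_d+t_st_i+t_dt_i)+\min\{2qt_dt_i,\ (2-1/q)t_s^2\}}{(q-1)n}.
\end{equation}
We prove the following results for every $q\ge2$, assuming that $t/n$ is below a sufficiently small constant, which may depend on the parameters $\eps$ and $\beta$ below.
\begin{itemize}
\item For almost all words, three channels suffice with probability $1-O(t^2/n)$, using a verifiable decoder with running time $O(nt^2)$. Two channels suffice only with probability $O(t/n)$, unless all errors are deletions or all are insertions (Theorem~\ref{thm:three}).
\item For almost all words, $\ln N(\bx)$ is with probability at least $1-\eps$ within $\eps t^2/n+O_\eps(1)$ of $\Lambda$ (Theorem~\ref{thm:main}). This is our main result. In particular, if two kinds of errors occur at small constant rates, then verifiable decoding without redundancy needs exponentially many channels in $n$.
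\item Suppose that two of $t_s,t_d,t_i$ are at least $\beta t$ and that $t^2/n$ is large. The optimal redundancy for verifiable decoding is then $\Theta((t^2/n)\log(n/t))$ for every number of channels between $3$ and $e^{(1-\eps)\Lambda}$. It drops to $o(1)$ at $e^{(1+\eps)\Lambda}$ channels (Theorem~\ref{thm:codes}).
\end{itemize}

The paper is organized as follows. Section~\ref{sec:patterns} studies random error patterns and the ways in which their errors interact. Section~\ref{sec:decoding} gives the algorithm for three channels. Section~\ref{sec:number} proves the bounds on $N(\bx)$ and the result on codes.

\section{Error patterns}\label{sec:patterns}

A single \emph{error} is the deletion of a given position, the substitution of a given position by a given different symbol, or the insertion of a given symbol into a given gap. The \emph{counts} of a pattern are its numbers of errors of these three kinds. A \emph{subpattern} is obtained by discarding some errors. The output of a pattern can be produced from the output of a subpattern by making the remaining errors.

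\begin{lemma}\label{lem:compose}
If $\by$ is obtained from $\bx$ by $a$ substitutions, $b$ deletions and $c$ insertions, made successively in any order, then $\by$ is the output of a pattern with counts at most $a,b,c$.
\end{lemma}
\begin{proof}
At most $b$ original symbols disappear, at most $a$ of the other original symbols change their value, and at most $c$ symbols of $\by$ are not original.
\end{proof}

The next example shows the main obstacle to verifiable decoding.

\begin{example}\label{ex:slack}
Let $\bx=0110$ and $t_s=t_d=t_i=1$. Deleting $x_2$ and substituting $x_1$ gives $110$, which also results from deleting $x_1$ alone. If a pattern contains these two errors, then its output can be explained with one substitution to spare. Hence this output can be obtained from every word at Hamming distance one from $\bx$, and no number of such outputs identifies $\bx$.
\end{example}

An error at position $p$ or in gap $p$ has \emph{site} $p\in[0,n]$. For an interval $I$ of sites, $\bx_I$ is the factor of $\bx$ in the positions $I\setminus\{0\}$. When several patterns are considered together, $E$ denotes the multiset of the sites of all their errors.

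\subsection{Probabilities}

A uniformly random pattern with given counts can be generated by labelling its errors and placing them one at a time, in any prescribed order. A deletion or substitution takes a uniformly random position not yet deleted or substituted. If $h$ symbols have been inserted, then the next one takes one of the $n+1+h$ available places uniformly; here deleted symbols remain as place markers. New symbols are chosen uniformly among those allowed. All labelled outcomes are equally likely, and all patterns have equally many labellings, so the result is uniform. In particular, a uniform pattern with smaller counts can be coupled to be a subpattern of one with larger counts.

The \emph{deficit} of an admissible pattern is $t$ minus its number of errors.

\begin{lemma}\label{lem:spread}
Let $\delta\le1/8$.
\begin{enumerate}
\item[(i)] The deficit $D$ of a channel satisfies $\EE\,2^D\le(1-4\delta)^{-3}$. In particular, $\Pr(D>0)=O(\delta)$.
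\item[(ii)] For three channels with given counts and any multiset $S$ of sites, $\Pr(S\subseteq E)\le(6\delta)^{|S|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The number of patterns with counts $a,b,c$ is
\[
\frac{n!}{a!\,b!\,(n-a-b)!}(q-1)^aq^c\binom{n+c}{c}.
\]
Lowering one admissible count by one multiplies this number by at most $2\delta$. So each triple of counts with deficit $D$ has probability at most $(2\delta)^D$. Summing three geometric series gives the claim.

(ii) Let site $p$ have multiplicity $a_p$ in $S$. There are at most $(3t)^{|S|}/\prod_pa_p!$ ways to assign disjoint sets of $a_p$ labelled errors to the sites $p$. Fix an assignment and place the assigned errors first. Given that the previous ones landed as assigned, the $h$th error assigned to $p$ lands there with probability at most $h/(n-t)\le2h/n$. The assignment is therefore realized with probability at most $(2/n)^{|S|}\prod_pa_p!$.
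\end{proof}

We also use the \emph{independent pattern} with rates $\alpha_s,\alpha_d,\alpha_i$, in which all positions and gaps are independent. A position is deleted with probability $\alpha_d$ and receives each different symbol with probability $\alpha_s/(q-1)$. A gap receives each word of length $h\ge0$ with probability $(1-\alpha_i)(\alpha_i/q)^h$. Given its counts, this pattern is uniform.

\begin{lemma}\label{lem:couple}
For every $\eta\in(0,1)$ there is $c>0$ such that the following hold for sufficiently small $\delta$. Here $k$ runs through $s,d,i$.
\begin{enumerate}
\item[(i)] The independent pattern with $\alpha_k=\max\{0,t_k-2\eta t\}/n$ can be coupled to be a subpattern of the pattern of a channel with probability at least $1-5e^{-ct}$.
\item[(ii)] A uniform pattern of deficit zero can be coupled to be a subpattern of the independent pattern with $\alpha_k=(t_k+\eta t)/n$ with probability at least $1-3e^{-ct}$.
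\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to compare the counts. Each count of the independent pattern is a sum of independent Bernoulli or geometric variables, with mean $n\alpha_k+O(\delta t)\le3t$, and it is zero if $\alpha_k=0$. By Chernoff's bound, it deviates from $n\alpha_k$ by more than $\eta t$ in a given direction with probability at most $e^{-ct}$. This proves (ii). For (i), we use in addition that $\Pr(D>\eta t)\le2\cdot2^{-\eta t}$ by Lemma~\ref{lem:spread}(i).
\end{proof}

\subsection{Clusters}

We shall see that errors interact only across a factor which resembles a shifted copy of itself. To measure this we use self-matchings, as in Haeupler and Shahrasbi \cite{HS}. The quantity $\sigma$ below is a variant of the self-edit distance of Cassis, Kociumaka and Wellnitz \cite{CKW}, who used it to control disjoint alignments of two words.

A \emph{self-matching} of size $h$ in $\bu$ consists of positions $a_1<\dots<a_h$ and $b_1<\dots<b_h$ with $a_l<b_l$ and $u_{a_l}=u_{b_l}$ for all $l$. Let $\sigma(\bu)$ be $|\bu|$ minus the largest size of a self-matching.

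\begin{lemma}\label{lem:sigma}
We have $\sigma(\bu\bv)\le\sigma(\bu)+\sigma(\bv)$, and $\sigma(\bv)\le\sigma(\bu)$ if $\bv$ is a factor of $\bu$. For uniformly random $\bu\in\Z_q^L$ and an integer $s\ge0$, we have $\Pr(\sigma(\bu)\le s)\le128^s(2/3)^L$.
\end{lemma}
\begin{proof}
Self-matchings can be concatenated, and removing the first or last symbol destroys at most one matched pair. This proves the first two claims. The third is trivial for $s>L$. For $s\le L$, a union bound over self-matchings of size $L-s$, together with $\binom Ls\le8^s(9/8)^L$, gives the bound $\binom Ls^2q^{s-L}\le128^s(81/128)^L$.
\end{proof}

A multiset $S$ of at least two sites is a \emph{cluster} of $\bx$ if $\sigma(\bx_{[\min S,\max S]})\le13|S|$. Put $A=36\cdot128^{13}$. We call $\bx\in\Z_q^n$ \emph{regular} if it has at most $A^kn$ clusters of size $k$ for every $k\ge2$. Regularity does not depend on $t_s,t_d,t_i$.

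\begin{lemma}\label{lem:regular}
Almost all words are regular.
\end{lemma}
\begin{proof}
Let $x_1x_2\cdots$ be an infinite uniformly random word, and for $p\ge0$ put
\[
f_p=\sum_{k\ge2}A^{-k}\sum_{L\ge0}\binom{L+k}{k}\mathbf 1\{\sigma(x_{p+1}\cdots x_{p+L})\le13k\}.
\]
There are $\binom{L+k}{k}$ multisets of size $k$ in $[p,p+L]$. Hence $x_1\cdots x_n$ is regular whenever $f_0+\dots+f_n\le n$. As $\binom{L+k}k\le9^k(9/8)^L$, Lemma~\ref{lem:sigma} gives
\[
\EE f_p\le\sum_{k\ge2}4^{-k}\sum_{L\ge0}(3/4)^L=1/3 .
\]
The claim follows from Birkhoff's ergodic theorem.
\end{proof}

\subsection{Reducible pairs}

We now classify the pairs of errors which have a cheaper explanation, as in Example~\ref{ex:slack}. Suppose that a pattern of two errors turns $\bu$ into $\bv$. Table~\ref{tab:types} defines five \emph{types} of such pairs. If a pair has a certain type in a factor of a word, then it has the same type in the whole word.

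\begin{table}[ht]
\caption{The five types of reducible pairs and their densities $\kappa$.}\label{tab:types}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Type & Errors & $\bv$ is obtained from $\bu$ by & $(q-1)\kappa$\\ \hline
$\SD$ & substitution, deletion & one deletion & $2$\\ \hline
$\SI$ & substitution, insertion & one insertion & $2$\\ \hline
$\DI_0$ & deletion, insertion & no change & $2$\\ \hline
$\DI_1$ & deletion, insertion & one substitution & $2q$\\ \hline
$\SSS$ & two substitutions & one deletion and one insertion & $2-1/q$\\ \hline
\end{tabular}
\end{table}

\emph{Class $1$} consists of the types $\SD,\SI,\DI_0,\DI_1$, and \emph{class $2$} of the types $\SD,\SI,\DI_0,\SSS$. For $w\in\{1,2\}$, give a substitution \emph{weight} $w$ and a deletion or insertion weight $1$. Let $d_w$ be the corresponding weighted edit distance, so that $d_1=d$.

\begin{lemma}\label{lem:classes}
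Suppose that a pattern with at most two errors and total weight $\omega$ turns $\bu$ into $\bv$. Then $d_w(\bu,\bv)=\omega$, unless the pattern is a pair of class $w$.
\end{lemma}
\begin{proof}
This is clear for at most one error, for two deletions and for two insertions. Consider another pair with $d_w(\bu,\bv)<\omega$. If $w=1$, then the distance is at most $1$. This is impossible for two substitutions, and in the other cases the lengths force one of the types $\SD,\SI,\DI_0,\DI_1$. If $w=2$, then both the distance and $\omega$ have the parity of $|\bu|-|\bv|$. So the distance is at most $\omega-2$, which forces one of the types $\SD,\SI,\DI_0,\SSS$.
\end{proof}

Give a deletion \emph{mass} $1$, a substitution mass $1/(q-1)$ and an insertion mass $1/q$. The mass of a pair is the product of the masses of its errors. Thus summing masses amounts to averaging over the new symbols.

\begin{lemma}\label{lem:mass}
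For uniformly random $\bu\in\Z_q^\ell$, the expected total mass of the pairs of a given type is $\kappa\ell+O(1)$, with $\kappa$ as in Table~\ref{tab:types}. The same holds if insertions into gap $0$ are excluded.
\end{lemma}
\begin{proof}
We compute the expected mass per position. The terms of all the series decay exponentially, so the ends of the word change the total by $O(1)$.

\emph{Types $\DI_0$ and $\DI_1$.} Deleting position $p$ and inserting $a$ into gap $g\ge p$ replaces $u_p\cdots u_g$ by $u_{p+1}\cdots u_ga$. The Hamming distance between these words is the number of pairs of unequal neighbours in $u_p\cdots u_ga$. For uniform $a$, this number is binomial with parameters $h=g-p+1$ and $1-1/q$. The case $g<p$ is symmetric. So the two densities are
\[
2\sum_{h\ge1}q^{-h}=\frac2{q-1}\qquad\text{and}\qquad
2\sum_{h\ge1}h(1-1/q)q^{1-h}=\frac{2q}{q-1}.
\]

\emph{Type $\SD$.} The words obtained by deleting positions $p$ and $p'$ are at Hamming distance one exactly when $p$ and $p'$ lie in adjacent runs of equal symbols. Hence a deletion outside the first and last runs forms such a pair with exactly two substitutions. The density is $2/(q-1)$.

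\emph{Type $\SI$.} Insert $a$ into gap $g$ and substitute a position $p>g$. Then $v_{p+1}\ne u_p$, so a deletion turning $\bv$ into $\bu$ cannot be among the first $p$ positions. This forces $a=u_{g+1}=\dots=u_p$. Conversely, under this condition, deleting $v_{p+1}$ gives $\bu$. The condition has probability $q^{g-p}$. Together with the symmetric case $p\le g$, this gives the density $2/(q-1)$.

\emph{Type $\SSS$.} By the above description of a deletion and an insertion, substitutions at $p<p'$ have this type exactly when
\[
u_p\ne u_{p+1}=\dots=u_{p'}\ \text{ and }\ v_p=u_{p+1},
\]
or when the mirror image of this condition holds. Each condition has density
$\frac1{q-1}\sum_{h\ge1}(1-1/q)q^{1-h}=\frac1{q-1}$.
Both hold exactly for a transposition of unequal neighbours, which has density $(1-1/q)/(q-1)^2=1/(q(q-1))$. Subtracting this from $2/(q-1)$ completes the proof.
\end{proof}

Accordingly, the expected number of pairs of class $w$ in a channel is about $\Lambda_w$, where
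\[
\Lambda_1=\frac{2(t_st_d+t_st_i+t_dt_i)+2qt_dt_i}{(q-1)n},\qquad
\Lambda_2=\frac{2(t_st_d+t_st_i+t_dt_i)+(2-1/q)t_s^2}{(q-1)n}.
\]
Notice that $\Lambda=\min\{\Lambda_1,\Lambda_2\}$ and $\Lambda_1,\Lambda_2\le2\lambda$.

For $\eta>0$, fix $\ell=\ell(\eta)$ so large that the five expectations in Lemma~\ref{lem:mass}, with gap $0$ excluded, are at least $(\kappa-\eta/2)\ell$. The intervals of sites $[(h-1)\ell+1,h\ell]$ with $1\le h\le n/\ell$ are called \emph{blocks}. A \emph{block pair} of a given type is a pair whose sites lie in one block $I$ and which has that type in $\bx_I$. We call $\bx$ \emph{$\eta$-rich} if its block pairs of each type have total mass at least $(\kappa-\eta)n$.

\begin{lemma}\label{lem:rich}
Fix $\eta>0$. The proportion of words which are not $\eta$-rich is exponentially small in $n$. In almost all words, the total mass of all pairs of each type is at most $(\kappa+\eta)n$.
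\end{lemma}
\begin{proof}
The masses in different blocks of a random word are independent and bounded, so Hoeffding's inequality gives the first claim. Let $W\ge0$ be the total mass of all pairs of one type. By the first claim, $\Pr(W/n<\kappa-\eta')\to0$ for every $\eta'>0$. By Lemma~\ref{lem:mass}, $\EE W/n\to\kappa$. Together these imply $W/n\to\kappa$ in probability.
\end{proof}

\section{Decoding}\label{sec:decoding}

In this section we give a verifiable decoder for three channels. As in \cite{CDK}, it starts from a median of the outputs. It then computes a bound on the distance from this median to the transmitted word, and this bound is valid for all admissible patterns.

\subsection{Alignments}

We use the standard graph of multiple alignments \cite{Sankoff} of words $\by_1,\dots,\by_m$. Its vertices are the vectors $v$ with $v_j\in[0,|\by_j|]$. If $v'-v\in\{0,1\}^m$, then there is an edge from $v$ to $v'$ for each \emph{label} $a\in\Z_q\cup\{\ast\}$, except that loops do not get the blank label $\ast$. The edge \emph{reads} $b_1,\dots,b_m$, where $b_j$ is symbol number $v'_j$ of $\by_j$ if $v'_j>v_j$, and $b_j=\ast$ otherwise. Its \emph{cost} is the number of $j$ with $b_j\ne a$.

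A walk $\gamma$ \emph{spells} the word formed by its nonblank labels, and $c(\gamma)$ is its total cost. A walk is \emph{complete} if it leads from $(0,\dots,0)$ to $(|\by_1|,\dots,|\by_m|)$. If $\gamma$ spells $\bz$ and reads the factors $\by'_1,\dots,\by'_m$, then
\begin{equation}\label{eq:cost}
c(\gamma)\ge\sum_{j=1}^md(\bz,\by_j').
\end{equation}
The same holds for $d_w$ and the \emph{weighted cost}, in which a disagreement between two nonblank symbols counts $w$.

Patterns turning $\bx$ into $\by_1,\dots,\by_m$ \emph{induce} a complete walk spelling $\bx$. It goes through the sites in order, using one edge for each position of $\bx$ and one blank edge for each inserted symbol. Its cost is the number $|E|$ of errors, and its weighted cost is their total weight. For $p\in[0,n+1]$, let $r_p$ be the vertex it reaches after the sites smaller than $p$.

Now let $\gamma$ be any complete walk. An index $p$ is a \emph{cut} of $\gamma$ if $\gamma$ visits $r_p$. Both $0$ and $n+1$ are cuts. We split $\gamma$ at its first visit to $r_p$ for each cut $p\le n$, and associate the cut $n+1$ with the end of $\gamma$. For cuts $a<b$ and $I=[a,b-1]$, this defines a subwalk $\gamma_I$ from $r_a$ to $r_b$. It reads exactly those output symbols which come from the sites in $I$. If $a$ and $b$ are consecutive cuts, then $I$ is a \emph{piece} of $\gamma$.

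\begin{lemma}\label{lem:piece}
If a piece $I$ has at least two sites and the $m$ patterns have $k$ errors in $I$ in total, then $\sigma(\bx_I)\le c(\gamma_I)+(m+2)k$.
\end{lemma}
\begin{proof}
Call an output symbol \emph{clean} if it comes from a site at which no pattern has an error. The walk $\gamma_I$ reads at least $|\bx_I|-k$ clean symbols of $\by_1$. In all outputs together, it reads at most $(m+1)k$ symbols which are not clean. Hence at least $|\bx_I|-c(\gamma_I)-(m+2)k$ of its edges have cost zero and read $m$ equal clean symbols.

Let the symbols read by such an edge come from the positions $p_1,\dots,p_m$ of $\bx$. If they were all equal to some $p$, then the edge would lead from $r_p$ to $r_{p+1}$, and we would have $I=\{p\}$. So $\min_jp_j<\max_jp_j$. From one such edge to the next, every $p_j$ increases strictly. The pairs $(\min_jp_j,\max_jp_j)$ therefore form a self-matching of $\bx_I$.
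\end{proof}

\subsection{Three channels}

Let $m=3$, and restrict the graph to the $O(nt^2)$ vertices whose coordinates differ pairwise by at most $t$. Every walk induced by admissible patterns stays in this restricted graph.

Let $\pi$ be a complete walk of minimum cost. It has no loops. For a vertex $v$ of $\pi$, let $g(v)$ be the cost of $\pi$ up to $v$. Any complete walk $\gamma$ splits into \emph{segments} at all its visits to vertices of $\pi$. For a segment from $v$ to $v'$, let $s$ be its cost plus $g(v')-g(v)$, and define
\[
\Delta(\gamma)=\sum_{\text{segments}}\lfloor s/3\rfloor .
\]

\begin{algorithm}[ht]
\caption{Decoding from three channels}\label{alg}
\begin{algorithmic}[1]
\Require Output words $Y=(\by_1,\by_2,\by_3)$ and the bound $t$
\Ensure A word $\bz$ and an integer $\rho$ such that $d(\bx,\bz)\le\rho$ for all $\bx\in T(Y)$
\State Find a complete walk $\pi$ of minimum cost, and let $\bz$ be the word it spells
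\State Compute the minimum $\mu$ of $c(\gamma)-\Delta(\gamma)$ over all complete walks $\gamma$
\State \Return $\bz$ and $\rho=3t-\mu$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} runs in time $O(nt^2)$, and $d(\bx,\bz)\le\rho$ for every $\bx\in T(Y)$.
\end{lemma}
\begin{proof}
Let $\gamma$ be induced by admissible patterns turning $\bx$ into the outputs. A segment of $\gamma$ and the corresponding part of $\pi$ read the same three factors. By \eqref{eq:cost} and the triangle inequality, three times the distance between the words they spell is at most $s$. Hence
\[
d(\bx,\bz)\le\Delta(\gamma)\le c(\gamma)-\mu\le3t-\mu .
\]

For the running time, observe that every complete walk satisfies
\[
3(c(\gamma)-\Delta(\gamma))=2c(\gamma)-c(\pi)+\sum_{\text{segments}}(s\bmod3).
\]
A loop has cost $3$ and only increases this expression, so loops may be omitted. The remaining graph is acyclic and has bounded degree. Along a walk we record, modulo $3$, the cost of the current segment minus the value of $g$ at its first vertex. This determines $s\bmod3$ when the segment ends. Thus Step~2 is a shortest path computation in an acyclic graph with three copies of each vertex. Step~1 is also a shortest path computation.
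\end{proof}

In particular, answering $\bz$ when $\rho=0$ is a verifiable decoder for the whole space $\Z_q^n$. We next bound $\rho$ in terms of the transmitted word $\bx$ and the patterns which occurred. Let $K$ be the largest total size of a family of clusters contained in $E$, no two of which have a site in common.

\begin{lemma}\label{lem:rho}
We have $\rho\le3t-|E|+2K$.
\end{lemma}
\begin{proof}
Let $\gamma$ be a complete walk. The common cuts of $\gamma$ and $\pi$ divide the sites into intervals $J$. Let $J$ contain $k_J$ errors and put $s_J=c(\gamma_J)+c(\pi_J)$. Since $\gamma_J$ is a concatenation of segments, we have $\Delta(\gamma)\le\sum_J\lfloor s_J/3\rfloor$.

\medskip\noindent\textbf{Claim:} Either $s_J-\lfloor s_J/3\rfloor\ge2k_J$, or the sites of the errors in $J$ form a cluster.

\noindent\textit{Proof of Claim.} The inequality holds if $s_J\ge3k_J$, which includes the case $k_J=0$. If $k_J=1$, then the three factors read in $J$ are not all equal. So both walks have positive cost there, $s_J\ge2$, and the inequality holds again.

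Assume now that $k_J\ge2$ and $s_J<3k_J$. If $J$ is a single site, then $\sigma(\bx_J)\le1$. Otherwise, for each $p\in J$, at least one of $p$ and $p+1$ is not a common cut. Hence $J$ is covered by those pieces of $\gamma$ and of $\pi$ which lie in $J$ and have at least two sites. So $\bx_J$ is a concatenation of factors of these pieces, with each piece used at most once. Lemmas~\ref{lem:sigma} and~\ref{lem:piece} give
\[
\sigma(\bx_J)\le(c(\gamma_J)+5k_J)+(c(\pi_J)+5k_J)<13k_J .
\]
In both cases the sites of the errors form a cluster, and the claim follows.
\medskip

Summing over $J$, we obtain $c(\gamma)+c(\pi)-\Delta(\gamma)\ge2|E|-2K$. Since $c(\pi)\le|E|$, it follows that $\mu\ge|E|-2K$.
\end{proof}

\begin{theorem}\label{thm:three}
There are constants $\delta_0,C>0$ such that the following hold for $t\le\delta_0n$ and every regular word $\bx$.
\begin{enumerate}
\item[(i)] With probability at least $1-C\lambda$, Algorithm~\ref{alg} returns $\bz=\bx$ and $\rho=0$, and then $N(\bx)\le3$.
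\item[(ii)] With probability at least $1-e^{-\lambda}$, it returns $\rho\le C\lambda$.
\item[(iii)] If $t_s\ge1$, or if both $t_d\ge1$ and $t_i\ge1$, then $\Pr(N(\bx)\le2)\le C\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on the counts of the three patterns. Summing Lemma~\ref{lem:spread}(ii) over all families of pairwise disjoint clusters, we get
\[
\EE\,2^K\le\prod_{S\text{ cluster}}\bigl(1+(12\delta)^{|S|}\bigr)\le\exp\Bigl(n\sum_{k\ge2}(12A\delta)^k\Bigr)=e^{O(\lambda)}.
\]
The number $3t-|E|$ is the sum of the three deficits, and $\delta\le\lambda$. So Lemmas~\ref{lem:spread}(i) and~\ref{lem:rho} give $\EE\,2^{\rho/2}\le e^{O(\lambda)}$ without conditioning. Markov's inequality proves (ii). Since $\rho$ is a nonnegative integer, we also have $(\sqrt2-1)\Pr(\rho>0)\le e^{O(\lambda)}-1$. This proves (i), which is trivial for $\lambda\ge1$.

For (iii), with probability $1-O(\delta)$ the first two patterns have deficit zero, and we condition on this event. If $t_s\ge1$, let $e_j$ be the first labelled substitution of pattern $j$, for $j=1,2$. Their positions differ with probability $1-1/n$. If $t_s=0$, let $e_1$ be the first labelled deletion of pattern $1$ and $e_2$ the first labelled insertion of pattern $2$. If these form a pair of type $\DI_0$, then the factor spanned by their sites is constant apart from possibly its first symbol, so the sites form a cluster. By regularity, this has probability at most $2A^2/n$.

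In both cases, with probability $1-O(1/n)$, applying $e_1$ and $e_2$ to $\bx$ gives a word $\bx'\ne\bx$ of length $n$. We obtain $\by_1$ from $\bx'$ by undoing $e_2$ and making the errors of pattern $1$ other than $e_1$. Undoing $e_2$ is an operation of the same kind as $e_1$, so Lemma~\ref{lem:compose} gives an admissible pattern. The same argument applies to $\by_2$. Thus $\bx'\in T(\by_1,\by_2)$.
\end{proof}

In the setting of Theorem~\ref{thm:JLL}, where $t$ is fixed, the exceptional set of words can be made exponentially small.

\begin{corollary}
Fix $q\ge2$, $t_s,t_d,t_i$ and $\eps>0$. There is a verifiable decoder for $\Z_q^n$ which, for large $n$ and all but an exponentially small proportion of words, uses at most $3+\eps$ channels and $O(n)$ time in expectation.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} on successive triples of outputs until $\rho=0$. Let $L=\lceil\eta n\rceil$ for a small constant $\eta$. By Lemma~\ref{lem:sigma}, in all but a proportion $n128^{39t}(2/3)^L$ of words, every factor of length $L$ has $\sigma>39t$. For such a word, $K>0$ implies that two errors have sites at distance at most $L$, because $|E|\le3t$. By Lemmas~\ref{lem:spread} and~\ref{lem:rho},
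\[
\Pr(\rho>0)\le(n+1)(L+1)(6\delta)^2+O(\delta)=36\eta t^2+o(1).
\]
The claim follows by taking $\eta$ small enough.
\end{proof}

\section{Number of channels}\label{sec:number}

We now turn to the main result.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are constants $\delta_0,C>0$ such that almost all words $\bx$ satisfy the following for all $t_s,t_d,t_i$ with $1\le t\le\delta_0n$, where $\Lambda$ is given by \eqref{eq:Lambda}.
\begin{enumerate}
\item[(i)] $\Pr(N(\bx)\le M)\le CMe^{-\Lambda+\eps\lambda}$ for every positive integer $M$.
\item[(ii)] $\EE N(\bx)\le Ce^{\Lambda+\eps\lambda}$.
\end{enumerate}
In particular, if $t/\sqrt n\to\infty$ and $t/n\to0$, then for almost all words $\ln N(\bx)=\Lambda+o(t^2/n)$ with probability tending to $1$.
\end{theorem}

The minimum in \eqref{eq:Lambda} arises as follows. A pair of type $\SD$, $\SI$ or $\DI_0$ leaves an operation to spare. A pair of type $\DI_1$ or $\SSS$ only exchanges operations of one kind for another, but one pair of each of these two types together saves a substitution. A useful pattern therefore has to avoid, in essence, one of the two classes, and it is most likely to avoid the rarer one.

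\subsection{The lower bound}

Let $X_w$ be the number of blocks in which the pattern of a channel contains a block pair of class $w$. We use the convention $0^0=1$.

\begin{lemma}\label{lem:mgf}
For every $\eps>0$ there are $\eta,\delta_0>0$ such that, if $\bx$ is $\eta$-rich and $\delta\le\delta_0$, then
\[
\EE\,\theta^{X_w}\le6\exp\bigl(-(1-\theta)\Lambda_w+\eps\lambda\bigr)\qquad\text{for }0\le\theta\le1\text{ and }w\in\{1,2\}.
\]
\end{lemma}
\begin{proof}
Let $X'_w$ be the corresponding number for the independent pattern of Lemma~\ref{lem:couple}(i). Passing to a subpattern cannot increase this number, so $\EE\,\theta^{X_w}\le\EE\,\theta^{X'_w}+5e^{-ct}$.

The variable $X'_w$ is a sum of independent indicators, and hence $\EE\,\theta^{X'_w}\le\exp(-(1-\theta)\EE X'_w)$. Consider a block pair whose errors are of kinds $k$ and $k'$. The probability that its block contains these two errors and no others is at least $(1-\delta)^{2\ell}\alpha_k\alpha_{k'}$ times its mass. Within a block these events are disjoint. Since $\bx$ is $\eta$-rich,
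\[
\EE X'_w\ge(1-\delta)^{2\ell}\sum_{\text{types of class }w}(\kappa-\eta)n\alpha_k\alpha_{k'}\ge\Lambda_w-O(\eta+\ell\delta)\lambda .
\]
Choose first $\eta$ and then $\delta_0$ so small that the last error term is at most $\eps\lambda$ and that $ct=c\lambda/\delta\ge2\lambda\ge\Lambda_w$.
\end{proof}

\begin{proposition}\label{prop:ball}
For every $\eps>0$ there are $\zeta\in(0,1)$ and $\eta,\delta_0,C>0$ with the following property. Let $\bx$ be $\eta$-rich, let $\delta\le\delta_0$ and let $Y$ consist of $M$ outputs. Then, with probability at least $1-CMe^{-\Lambda+\eps\lambda}$, the list $T(Y)$ contains every word within Hamming distance $\lceil\zeta\lambda\rceil$ of $\bx$.
\end{proposition}
\begin{proof}
We may assume $\eps\le1$. Put $\theta=\eps/8$, choose $\zeta$ with $2\zeta\ln(1/\theta)\le\eps/2$, and let $k=\lceil\zeta\lambda\rceil$. By Lemma~\ref{lem:mgf}, applied with $\eps/4$, and by $\Lambda\le\Lambda_w\le2\lambda$,
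\[
\Pr(X_w<2k)\le6\theta^{-2k}e^{-\Lambda_w+\eps\lambda/2}\le6\theta^{-2}e^{-\Lambda+\eps\lambda}.
\]
So, with the stated probability, all $M$ patterns have $X_1\ge2k$ and $X_2\ge2k$.

Consider such a pattern, with output $\by$. We can choose in it $k$ block pairs of class $1$ and $k$ block pairs of class $2$, lying in $2k$ different blocks. Divide them into $k$ groups with one pair of each class in each group. If a group has a pair of type $\SD$, $\SI$ or $\DI_0$, replace that pair by the operations given in Table~\ref{tab:types}. This saves either one substitution, or one deletion and one insertion. Otherwise the two types are $\DI_1$ and $\SSS$. Replacing both pairs then saves one substitution and keeps the numbers of deletions and insertions unchanged. The replacements take place in different blocks, so they preserve the output of the subpattern formed by the $2k$ pairs. Making the remaining errors produces $\by$.

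Each of the $k$ savings is enough to change one symbol. If $\bx'$ is within Hamming distance $k$ of $\bx$, then we can turn $\bx'$ first into $\bx$ and then into $\by$ within the bounds $t_s,t_d,t_i$. Lemma~\ref{lem:compose} completes the proof.
\end{proof}

Since $\lceil\zeta\lambda\rceil\ge1$, Proposition~\ref{prop:ball} and Lemma~\ref{lem:rich} prove Theorem~\ref{thm:main}(i).

\subsection{The upper bound}

Waiting for three patterns with $K=0$ would not give the exponent $\Lambda$, since that condition also excludes clusters formed by two errors of different channels. With nine outputs, such clusters do no harm.

\begin{lemma}\label{lem:nine}
Let $w\in\{1,2\}$, and suppose that nine admissible patterns applied to $\bx$ satisfy the following conditions:
\begin{enumerate}
\item[(a)] each has deficit zero;
\item[(b)] none contains a pair of class $w$;
\item[(c)] the multiset $E$ contains no cluster of size at least three.
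\end{enumerate}
Then their outputs satisfy $T(Y)=\{\bx\}$.
\end{lemma}
\begin{proof}
Let $\bz\in T(Y)$, and let $\gamma$ be the walk induced by admissible patterns turning $\bz$ into the outputs. We divide $\gamma$ into pieces with respect to $\bx$ and the nine given patterns. For a piece $I$, let $c_I$ be the weighted cost of $\gamma_I$. Let the given patterns have $k$ errors in $I$, of total weight $\omega_I\le2k$. By (a),
\[
\sum_Ic_I\le9(wt_s+t_d+t_i)=\sum_I\omega_I .
\]
To conclude that $\bz=\bx$, it suffices to show that $c_I\ge\omega_I$, with equality only if $\gamma_I$ spells $\bx_I$.

Suppose first that $k\ge3$. If $c_I\le2k$, then $\sigma(\bx_I)\le13k$; this follows from Lemma~\ref{lem:piece}, or is trivial if $I$ is a single site. That contradicts (c), so $c_I>2k\ge\omega_I$.

Suppose then that $k\le2$, so that $\omega_I\le4$. Let $\gamma_I$ read the factors $\by'_j$ and spell $\bz'$. By (b) and Lemma~\ref{lem:classes}, $\sum_jd_w(\bx_I,\by'_j)=\omega_I$. If $\bz'=\bx_I$, then the weighted form of \eqref{eq:cost} gives $c_I\ge\omega_I$. Otherwise the triangle inequality gives
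\[
c_I\ge\sum_jd_w(\bz',\by'_j)\ge9d_w(\bz',\bx_I)-\omega_I\ge9-\omega_I>\omega_I .\qedhere
\]
\end{proof}

To estimate the probability of these conditions we use Harris's inequality \cite{Harris} in the following form. If $B_1,B_2,\dots$ are increasing events determined by countably many independent coin tosses, then the probability that none of them occurs is at least $\prod_l(1-\Pr(B_l))$.

\begin{lemma}\label{lem:joint}
For every $\eps>0$ there are $\delta_0,t_0>0$ such that the following holds for almost all words. If $t_0\le t\le\delta_0n$ and $w\in\{1,2\}$, then nine channels satisfy (a)--(c) with probability at least $\frac14\exp(-9\Lambda_w-\eps\lambda)$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be small. By Lemmas~\ref{lem:regular} and~\ref{lem:rich}, we may assume that $\bx$ is regular and that its pairs of each type have total mass at most $(\kappa+\eta)n$. We first consider nine independent patterns with the rates $\alpha_k\le2\delta$ of Lemma~\ref{lem:couple}(ii).

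Take one position or gap in one pattern. Let $P_0$ be the probability that it has no error, and let $P_1,P_2,\dots$ be the probabilities of its other outcomes. We can generate the outcome by tossing independent coins with success probabilities $P_l/(1-P_1-\dots-P_{l-1})$, $l\ge1$, and taking the first success, if there is one. These probabilities are at most $P_l/P_0$. Hence we may couple the nine patterns with independent coins of success probabilities $P_l/P_0$, so that an erroneous outcome occurs only if its coin succeeds.

Say that an error is \emph{offered} in a pattern if it belongs to an outcome whose coin succeeds. An error of kind $k$ is offered with probability at most $(1+O(\delta))\alpha_k$ times its mass. For an insertion, this follows from $\sum_{h\ge1}hq^{h-1}(\alpha_i/q)^h=\alpha_i/(q(1-\alpha_i)^2)$. For each of the nine patterns and each pair of class $w$, declare it a \emph{bad event} that both errors are offered. The two errors depend on disjoint sets of coins. So the probabilities of these events sum to at most
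\[
9(1+O(\delta))\sum_{\text{types of class }w}(\kappa+\eta)n\alpha_k\alpha_{k'}\le9\Lambda_w+O(\eta+\delta)\lambda .
\]

Let $Z_p$ be the total number of errors in all outcomes with successful coins at site $p$, over the nine patterns. The variables $Z_p$ are independent. For $\tau=1/(100\delta)$ we have
\[
\EE\,\tau^{Z_p}\le\exp\Bigl(9\Bigl(8\delta\tau+\sum_{h\ge1}(2\delta\tau)^h\Bigr)\Bigr)\le e,
\]
and thus $\Pr(Z_p\ge a)\le(300\delta)^a$ for every integer $a\ge0$. For each cluster of size at least three, with multiplicities $a_p$, declare it a bad event that $Z_p\ge a_p$ for all $p$. By regularity, the probabilities of these events sum to at most
\[
n\sum_{k\ge3}(300A\delta)^k=O(\delta\lambda).
\]

Every bad event is increasing and has probability $O(\delta)$. If none occurs, then (b) and (c) hold. By Harris's inequality, this has probability at least $\exp(-9\Lambda_w-O(\eta+\delta)\lambda)$, which is at least $R=\exp(-9\Lambda_w-\eps\lambda)$ when $\eta$ and $\delta_0$ are small.

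Finally, nine channels satisfy (a) with probability at least $1/2$ by Lemma~\ref{lem:spread}(i). Conditions (b) and (c) pass to subpatterns. So, given (a), Lemma~\ref{lem:couple}(ii) shows that they hold with probability at least $R-27e^{-ct}$. Since $ct\ge ct_0/2+c\lambda/(2\delta_0)$ and $\Lambda_w\le2\lambda$, this is at least $R/2$ for large $t_0$ and small $\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemmas~\ref{lem:mgf} and~\ref{lem:joint} with $\eps/9$. Almost all words are regular and satisfy the conclusions of both lemmas. If $t<t_0$, then $\lambda\le t_0\delta_0$. After decreasing $\delta_0$, each triple of channels succeeds with probability at least $1/2$ by Theorem~\ref{thm:three}(i), and so $\EE N(\bx)\le6$.

Let $t\ge t_0$ and choose $w$ with $\Lambda_w=\Lambda$. Let $P$ be the probability that a channel contains no pair of class $w$, and let $Q$ be the probability that nine channels satisfy (a)--(c). Lemma~\ref{lem:mgf} with $\theta=0$ and Lemma~\ref{lem:joint} give
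\[
P\le6e^{-\Lambda+\eps\lambda/9}\qquad\text{and}\qquad Q\ge\tfrac14e^{-9\Lambda-\eps\lambda/9}.
\]
Consider the channels containing no pair of class $w$, and divide them into successive groups of nine. Their patterns are independent of each other and of the waiting times between them. Collecting a group takes $9/P$ channels in expectation, and each group satisfies (a)--(c) with probability $Q/P^9$. By Lemma~\ref{lem:nine}, we have $T(Y)=\{\bx\}$ as soon as $Y$ includes such a group. The decoder does not need to know which outputs form it. Therefore
\[
\EE N(\bx)\le\frac9P\cdot\frac{P^9}{Q}\le36\cdot6^8\,e^{\Lambda+\eps\lambda}.
\]
The last statement of the theorem follows from (i), (ii) and Markov's inequality, by letting $\eps$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Codes}

Let $r(N)$ be the least redundancy of a code with a verifiable decoder which, for every codeword, answers from $N$ channels with probability at least $1/2$.

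\begin{theorem}\label{thm:codes}
For all $\beta>0$ and $\eps\in(0,1)$ there are $\delta_0,\lambda_0>0$ with the following property. Suppose that $t\le\delta_0n$, that $t^2/n\ge\lambda_0$, and that two of $t_s,t_d,t_i$ are at least $\beta t$.
\begin{enumerate}
\item[(i)] If $3\le N\le e^{(1-\eps)\Lambda}$, then $r(N)=\Theta\bigl(\frac{t^2}{n}\log\frac nt\bigr)$, with constants depending only on $q,\beta,\eps$.
\item[(ii)] If $N\ge e^{(1+\eps)\Lambda}$, then $r(N)=o(1)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\Lambda\ge2\beta^2\lambda/(q-1)$. Put $\eps'=\eps\beta^2/(q-1)$, so that $\eps'\lambda\le\eps\Lambda/2$. Notice also that $n/\lambda=(n/t)^2$, and that $n\ge1/\delta_0$ is large.

For the upper bound in (i), let $k=\lceil C\lambda\rceil$ with $C\ge1$ from Theorem~\ref{thm:three}. For $\tau=k/(qn)$, the generating function of patterns shows that the number of words within edit distance $2k$ of a given word is at most
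\[
\tau^{-2k}(1+q\tau)^n(1-q\tau)^{-(n+1)}=(n/k)^{2k}e^{O(k)}.
\]
Choosing regular words greedily, we obtain a code with pairwise edit distances greater than $2k$ and redundancy $O(\lambda\log(n/\lambda))$. The decoder runs Algorithm~\ref{alg} on three outputs. If $\rho\le k$, it returns the unique codeword within distance $k$ of $\bz$. It is verifiable by Lemma~\ref{lem:correct}, and it answers with probability at least $1-e^{-\lambda}$ by Theorem~\ref{thm:three}(ii).

For the lower bound in (i), let $\mathcal C$ attain $r(N)$, apply Proposition~\ref{prop:ball} with $\eps'$, and put $k=\lceil\zeta\lambda\rceil$. If a codeword is $\eta$-rich, then $T(Y)$ contains the Hamming ball of radius $k$ around it with probability at least $1-Ce^{-\eps\Lambda/2}$. This exceeds $1/2$ when $\lambda_0$ is large, so the ball contains no other codeword. Lemma~\ref{lem:rich} and the sphere-packing bound give, for some constant $c>0$,
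\[
|\mathcal C|\le e^{-cn}q^n+q^n\Big/\binom{n}{\lfloor k/2\rfloor}.
\]
Since $\binom nh\ge(n/h)^h$ and $\lambda\ln(n/\lambda)\le n$, the redundancy is $\Omega(\lambda\log(n/\lambda))$.

For (ii), take the code of all words satisfying Theorem~\ref{thm:main}(ii) with $\eps'$. It contains almost all words. By Markov's inequality, each codeword has $\Pr(N(\bx)>N)\le Ce^{-\eps\Lambda/2}\le1/2$.
\end{proof}

\begin{remark}
With one more logarithmic factor in the redundancy, decoding in Theorem~\ref{thm:codes}(i) takes polynomial time. By \cite{CJLW,Haeupler}, for $k<n/4$ a binary word of length $n$ has a deterministic sketch of $O(k\log^2(n/k))$ bits, such that the word can be recovered in polynomial time from its sketch and any word within edit distance $k$. Write the $q$-ary symbols in binary, take $k$ to be a suitable multiple of $\lambda$, and use the largest set of regular words with a common sketch. When Algorithm~\ref{alg} returns $\rho\le C\lambda$, recovery from $\bz$ is guaranteed to be correct. We do not claim an efficient encoder for this code.
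\end{remark}

\begin{remark}
The results are asymptotic. The constant $A$ is very large and $\delta_0$ is correspondingly small, although Algorithm~\ref{alg} uses neither. Theorem~\ref{thm:main} bounds the number of channels and makes no claim about running time. If one kind of error dominates, so that $\Lambda=o(t^2/n)$, then in the range $\sqrt n\ll t\ll n$ it gives only $\ln N(\bx)=o(t^2/n)$.
\end{remark}

\end{document}
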